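# Different Model, or Just a Different Temperature? The Query Cost of Retune-Invariant Black-Box Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

A text-only audit of an LLM gateway should flag a substituted backend and pass the advertised backend at a different sampling temperature. We determine what this costs when the reference is itself available only through samples. The probe has $k$ single-token answers, and the tolerated temperatures form a fixed interval. The auditor samples the reference at $J$ temperatures, chosen in advance from a range that extends to twice the hottest tolerated one. Let $D$ be the least positive integer with $\binom{D+J+1}{D}\ge\log k$. At any fixed total-variation separation up to $0.99$, the optimal worst-case number of reference and suspect queries is
$$k^{1-\Theta(1/D)},$$
with constants independent of $J$. For fixed $J$ this is $k\exp(-\Theta((\log k)^{J/(J+1)}))$. A polynomial saving over learning the reference is possible exactly when $J\ge(\log k)^{\Omega(1)}$. Our optimal temperatures come from an additive basis of an integer interval, and their spacing matters. Among temperatures that are fixed independently of $k$ and at least as hot as the tolerated ones, rational choices have the rate of a single temperature, and almost every choice of $J\ge2$ has the rate of $J-1$ optimal ones at small separation. The main law extends to responses of any fixed length. All results are asymptotic in $k$ and concern queries rather than running time.

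## 1 Introduction

An LLM gateway may replace the advertised model on all requests (*substitution*) or on some of them (*dilution*). It may also serve the right model at a different temperature (a *retune*). All three change the distribution of the returned text. An auditor who wants to make a claim about the model must tell the first two from the third.

IRIS (Zhang, Zhang, and Qin 2026) audits gateways from visible strings, using a plan that is frozen before the suspect is queried. It makes insensitivity to retunes a design goal. Three gaps separate that goal from a guarantee: (i) its analysis shows that a small retune gives a small signal, which does not control false alarms at large budgets or large retunes, and its own experiment flags far retunes 30% of the time; (ii) its budgets are computed for enrolled substitutes, whereas a gateway can serve any model; and (iii) it does not determine at how many temperatures, or at which ones, the reference should be enrolled.

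We address these gaps in the worst case over response laws. On a probe with $k$ answers, testing equality of two endpoints takes about $k^{2/3}$ queries, and learning the reference takes about $k$. We locate retune-invariant auditing between these benchmarks for every number of enrolled temperatures.

**Contributions.**

- **One budget law for every number of temperatures.** The optimal budget is $k^{1-\Theta(1/D)}$, where $D$ is the degree at which the monomials in $J+1$ variables first number $\log k$ (Thm. 1). With one enrolled temperature it is $k\,e^{-\Theta(\sqrt{\log k})}$.
- **An audit that attains the law.** It needs no weights, log-probabilities or candidate library. It passes every tolerated retune and flags every law that is far from all of them, with probability tending to one (Prop. 2).
- **A matching forgery.** For any enrolled temperatures in the allowed range, there are references and substitutes at distance $0.99$ from every retune that defeat all audits below the lower bound. This holds even if the gateway discloses its temperature after the plan is fixed (Prop. 3).
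- **Rates for untuned temperatures.** We find the rates of fixed rational and fixed generic temperatures on the hot side of the tolerated range. For $J\ge2$ both are worse than the optimum (Thm. 2).

## 2 Related Work

**Auditing under deployment variation.** Gao, Liang, and Guestrin (2025) cast API auditing as two-sample testing, and Cai et al. (2025) study its limits against substitution. Later audits design their probes (Chauvin et al. 2026; Fang et al. 2026; Miao et al. 2026), and several identify decoding changes as a source of false alarms. API-TAIL (Mei et al. 2026) is closest in aim. It fits an effective temperature and calibrates against a composite null, but it scores responses with the weights of the claimed model. We know of no earlier minimax result for this null when the reference can only be sampled.

**Testing on large alphabets.** Equality of two unknown laws costs $\Theta(k^{2/3})$ samples (Batu et al. 2013; Valiant 2011; Chan et al. 2014), and estimating their distance costs $\Theta(k/\log k)$ (Valiant and Valiant 2011). An unknown mixture weight leaves the $k^{2/3}$ rate unchanged (Aliakbarpour, Kumar, and Rubinfeld 2019). An unknown temperature is also a single scalar, but it changes the rate. The nearest phenomenon is that Rényi entropy of non-integer order above one needs $k^{1-o(1)}$ samples (Acharya et al. 2017).

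**Tools we borrow.** The reduction of lower bounds to moment matching follows Valiant (2011) and Wu and Yang (2016). Fitting a law to empirical moments follows Han, Jiao, and Weissman (2018). The Blaschke-product argument is classical in Müntz theory (Borwein and Erdélyi 1995), and the interpolation error in Lemma 2 is that of von Golitschek (1983). Coman and Poletsky (2010) relate polynomials on the curve $(e^z,e^{\alpha z})$ to Diophantine approximation, and our product estimates in S2 adapt their Lemmas 2.4 and 2.5. Combining two shift relations for one auxiliary function is an idea from transcendence theory. Lemma 1 is the standard digit construction for the postage-stamp problem.

## 3 Problem Formulation

Fix a probe with $k$ single-token answers, and let $p$ be the advertised model's unknown law on them. Zero probabilities are allowed. At inverse temperature $\beta$ the model serves
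$$T_\beta p(i)=p_i^\beta/Z_\beta(p),\qquad Z_\beta(p)=\sum_i p_i^\beta .$$
Note that $T_aT_b=T_{ab}$. We choose units so that the hottest tolerated retune is $\beta=1$. The tolerated range is $[1,B]$ for a fixed $B>1$.

**Observation model.** Before seeing data, the auditor fixes a deterministic *ladder* $\beta_1,\dots,\beta_J\in[1/2,B]$. It may draw independent responses from the enrolled laws $P_j=T_{\beta_j}p$ and from the suspect law $P_{J+1}=q$. Its *budget* is the total number of draws, including enrollment.

**Audit goals.** For all $p$ and $q$, with probability at least $2/3$, the audit must

1. pass if $q=T_\beta p$ for some $\beta\in[1,B]$;
2. flag if $\mathrm{TV}(q,T_\beta p)\ge\epsilon$ for all $\beta\in[1,B]$.

The second case covers any substitution or dilution that moves the served law by $\epsilon$ from the tolerated family. We write $n_J^\star(k,\epsilon)$ for the least sufficient budget over ladders of at most $J$ temperatures. Define
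$$D_J=D_J(k)=\min\Big\{D\ge1:\binom{D+J+1}{D}\ge\log k\Big\}.$$
Logarithms are natural, and $D_J=O(\sqrt{\log k})$ for all $J$. Unless stated otherwise, constants depend only on $B$, and $k$ is large.

## 4 The Retune-Invariant Audit

### 4.1 Audit-Plan Construction

**Ladder design.** A set $G\subset\{0,\dots,Q-1\}$ containing $0$ is a *$D$-basis for $Q$* if each of $0,\dots,Q-1$ is a sum of at most $D$ elements of $G$, with repetition allowed.

**Lemma 1 (Small bases).** If $1\le Q\le\max\{1,\log k/(4D_J^2)\}$, there is a $12D_J$-basis for $Q$ with at most $J$ elements.

Let $C_*,c_*,D_0$ be the constants of Prop. 1 below, and let $c_1\in(0,1)$ be a sufficiently small constant. Put $D_1=\max\{12D_J,D_0\}$.

- If $D_1^2\le c_1\log k$, take $D=D_1$, $Q=\lfloor c_1\log k/D^2\rfloor$, and $G$ from Lemma 1.
- Otherwise take $D=\lfloor\sqrt{c_1\log k}\rfloor$, $Q=1$ and $G=\{0\}$.

With $\Delta=QD$ and $N=QD^2$, both cases give
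$$D_0\le D\le D_1,\qquad \tfrac12c_1\log k\le N\le c_1\log k. \tag{1}$$

From here on, in describing and analyzing this audit, $J$ denotes $|G|$. List the numbers $1+s/Q$, $s\in G$, as $1=\gamma_1<\dots<\gamma_J<2$. The ladder is $\beta_j=\gamma_j/\gamma_J$.

**Working units.** Rename the hottest enrolled law $P_1$ as $p$. Then $P_j=T_{\gamma_j}p$, and the tolerated range becomes a set $\mathcal B\subset[\gamma_J,\bar B]$, where $\bar B=2B$. Set
$$\xi=e^{c_*\Delta/(4\bar B+1)},\qquad \theta=\xi^4/k,\qquad \rho=\sqrt\theta/\xi,\qquad n=\lceil\rho^{-2}\log^2k\rceil .$$

**Data.** Each stream supplies a pilot of $n$ responses and $\lceil\log^2k\rceil$ further batches of independent $\mathrm{Poi}(n)$ sizes. If a size exceeds $2n$, an event of probability $e^{-\Omega(n)}$, the audit stops. All reference data can be collected before the suspect is contacted.

### 4.2 Audit Execution

Let $\hat p,\hat q$ be the pilot frequencies, and call $\mathcal L=\{i:\hat p_i\le\theta/2\}$ the *light* answers. For $\alpha\in\mathbb N_0^{J+1}$ of degree $|\alpha|\le C_*D$, define
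$$m_\alpha=\frac1k\sum_{i\in\mathcal L}\prod_{j=1}^{J+1}\Big(\frac{P_j(i)}\theta\Big)^{\alpha_j}.$$
A batch with counts $X_{ij}$ gives the unbiased estimate
$$\frac1k\sum_{i\in\mathcal L}\prod_j\frac{(X_{ij})_{\alpha_j}}{(n\theta)^{\alpha_j}},$$
where $(X)_r$ is the falling factorial. Let $\hat m_\alpha$ be the median over batches.

A *candidate* is a law $p'$ together with some $\beta\in\mathcal B$. Write $q'=T_\beta p'$, and let $m'_\alpha$ be the moments of $(T_{\gamma_1}p',\dots,T_{\gamma_J}p',q')$ over the same set $\mathcal L$. The candidate *fits* if

- **(a)** $|\sqrt{p'_i}-\sqrt{\hat p_i}|\le\rho$ and $|\sqrt{q'_i}-\sqrt{\hat q_i}|\le\rho$ for all $i$;
- **(b)** $|m'_\alpha-\hat m_\alpha|\le k^{-1/3}$ for all $|\alpha|\le C_*D$.

The audit returns the set $\widehat{\mathcal B}$ of inverse temperatures of fitting candidates. It flags the endpoint if this set is empty.

## 5 Audit Sample Complexity

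All proofs are in the supplement.

**Theorem 1 (Temperature–budget law).** There are $c,C,k_0>0$, depending only on $B$, such that for all $k\ge k_0$, all $J\ge1$ and all $\epsilon\in[k^{-c/D_J},0.99]$,
$$k^{1-C/D_J}\le n_J^\star(k,\epsilon)\le k^{1-c/D_J}.$$

| Enrolled temperatures $J$ | Optimal budget |
|---|---|
| $1$ | $k\exp(-\Theta(\sqrt{\log k}))$ |
| fixed | $k\exp(-\Theta_J((\log k)^{J/(J+1)}))$ |
| $\lceil\log\log k\rceil$ | $k^{1-\Theta(1/\log\log k)}$ |
| $\lceil(\log k)^a\rceil$, fixed $0<a\le1$ | $k^{1-\Theta(a)}$ |

To see where the law comes from, give each answer the vector of its $J+1$ probabilities. For an honest gateway these vectors lie, after rescaling, on a curve $s\mapsto(s^{\beta_1},\dots,s^{\beta_J},s^\beta)$. With about $k^{1-1/D}$ queries the auditor sees their moments up to degree about $D$. On the curve, each monomial becomes a real power of $s$. When there are far fewer than $\log k$ such powers, a small group of answers on the curve can cancel the moments of a large deviation. When there are enough, a polynomial detects departure from the curve.

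### 5.1 Upper Bound

The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Proposition 1 (Certificates).** There are $C_*\ge2$, $c_*\in(0,1]$ and an integer $D_0$ with the following property. Let $D\ge D_0$, let $G$ be a $D$-basis for $Q$, and define $\gamma_j,\Delta,N$ as above. For every $\beta\in[1,\bar B]$ there are $K\in[1,C_*D]$ and a polynomial $S$, of degree at most $C_*D$ and norm at most $e^{C_*N}$, such that for $x,y\in[0,1]$,
$$S(x^{\gamma_1},\dots,x^{\gamma_J},y)\ge|y-x^\beta|^K,\qquad S(x^{\gamma_1},\dots,x^{\gamma_J},x^\beta)\le e^{-c_*K\Delta}. \tag{2}$$

No arithmetic condition is placed on $\beta$. This is needed because the gateway chooses it.

**Proposition 2 (Audit guarantee).** The audit of Section 4 uses at most $k/\xi$ queries. For all $p,q$ and any $\mathcal B\subset[\gamma_J,\bar B]$, the following hold with probability $1-e^{-\Omega(\log^2k)}$:

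1. If $q=T_\beta p$ with $\beta\in\mathcal B$, then $\beta\in\widehat{\mathcal B}$.
2. Every $\beta\in\widehat{\mathcal B}$ satisfies $\mathrm{TV}(q,T_\beta p)=O(1/\xi)$.

### 5.2 Lower Bound

**Proposition 3 (Forgery).** For every ladder in $[1/2,B]^J$ there is $\beta\in[1,B]$ with the following property. Any audit that, for all $p$, passes $T_\beta p$ and flags each $q$ with $\inf_{\beta'>0}\mathrm{TV}(q,T_{\beta'}p)\ge0.99$ has budget at least $k^{1-C/D_J}$.

### 5.3 Probe and Ladder Design

**Corollary 1 (Longer responses).** Fix $L$. Let responses be $L$ tokens from a vocabulary of size $k$, with the temperature applied to every next-token law and distance measured between whole-response laws. Then Theorem 1 holds with bounds $k^{L-C/D_J}$ and $k^{L-c/D_J}$, and with constants depending on $B$ and $L$.

The ladder of Section 4 depends on $k$. Two natural alternatives do not.

**Theorem 2 (Untuned ladders).** Fix $J$ and a ladder in $[1/2,1]^J$, and consider single-token probes. Constants may depend on the ladder and on $B$.

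- **(a)** If all $\beta_j$ are rational, then for fixed $\epsilon\in(0,0.99]$ the optimal budget for this ladder is $k\exp(-\Theta(\sqrt{\log k}))$.
- **(b)** If $J\ge2$, then for almost every ladder there is $\epsilon_0>0$ such that, for fixed $\epsilon\in(0,\epsilon_0]$, the optimal budget for this ladder is $k\exp(-\Theta((\log k)^{(J-1)/J}))$.

For example, a generic second temperature leaves the power of $\log k$ at $1/2$, while a tuned one raises it to $2/3$.

## 6 Conclusion

With a bounded number of enrolled temperatures, separating a retune from an arbitrary substitute costs $k^{1-o(1)}$ queries in the worst case. Theorem 1 gives the saving from every larger ladder, up to constants in the exponent. This is consistent with the small budgets IRIS measures for particular model pairs, but such budgets cannot extend to all references and substitutes as $k$ grows. We have not treated truncated samplers, ladders that are random or chosen after seeing the suspect, or response lengths that grow with $k$. We make no claim about running time or about constants at present vocabulary sizes.

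---

# Supplementary Material: Proofs

For an exponent vector $\gamma\in(0,\infty)^{J+1}$, *the curve* is $s\mapsto s^\gamma=(s^{\gamma_1},\dots,s^{\gamma_{J+1}})$. The monomial $v^\alpha$ has *weight* $\lambda_\alpha=\langle\alpha,\gamma\rangle$, so it equals $s^{\lambda_\alpha}$ on the curve. We use $0^0=1$. For real $u$, $\|u\|$ is the distance from $u$ to the nearest integer.

## S1 Proof of Lemma 1 (small bases)

Write $d=D_J$. We have
$$\log k\le\binom{d+J+1}{d}\le4d^2\binom{d+J-1}{d}.$$
For $J=1$ this forces $Q=1$, and $G=\{0\}$ works.

For $J\ge2$, put
$$g=\min\{J-1,d\},\qquad E=\lfloor(J-1)/g\rfloor,\qquad h=12\lfloor d/g\rfloor,\qquad m=Eh+1.$$
Then $m\ge6\max\{J-1,d\}/g\ge e(d+J-1)/g$. Hence $m^g\ge\binom{d+J-1}{g}=\binom{d+J-1}{d}\ge Q$.

Let $G$ consist of $0$ and those numbers $am^i$, with $1\le a\le E$ and $0\le i<g$, that are below $Q$. It has at most $J$ elements. Each base-$m$ digit is a sum of at most $h$ numbers from $\{1,\dots,E\}$. So every integer below $Q$ needs at most $gh\le12d$ summands. ∎

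## S2 Proof of Prop. 1 (certificates)

Here $\gamma=(1,\gamma_2,\dots,\gamma_J,\beta)$ has all entries at least $1$, and $\beta\le\bar B$. Write $x=v_1$ and $y=v_{J+1}$.

**Lemma 2 (Separated weights).** Let $N=D\Delta$ with $\Delta\ge D$. Suppose $N$ monomials have weights in $[D,C_0D]$, and each of these weights satisfies
$$\prod_{\alpha'\ne\alpha}|\lambda_\alpha-\lambda_{\alpha'}|\ge(D/C_0)^N. \tag{3}$$
If $D$ is large, there is a polynomial $S$ of degree $O(D)$ and norm $e^{O(N)}$ such that

- $S(s^\gamma)\le e^{-\Delta/C_0}$ for $s\in[0,1]$;
- $S(v)\ge|y-x^\beta|^6$ for every real vector $v$ with $x,y\in[0,1]$.

All constants depend only on $C_0$ and $\bar B$.

*Proof.* **Step 1 (approximate powers).** Let $\ell_\alpha$ be the Lagrange basis polynomials for the $N$ weights. For $1\le\mu<D$, set
$$U_\mu(v)=\sum_\alpha\ell_\alpha(\mu)v^\alpha .$$
By (3), $|\ell_\alpha(\mu)|\le C_0^{2N}$. Comparing residues shows that $e^{-\mu u}-\sum_\alpha\ell_\alpha(\mu)e^{-\lambda_\alpha u}$ has Laplace transform
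$$\frac1{z+\mu}\prod_\alpha\frac{\lambda_\alpha-\mu}{\lambda_\alpha+z}.$$
This function of $u\ge0$ is therefore $\prod_\alpha(1-\mu/\lambda_\alpha)$ times the convolution of $e^{-\mu u}$ with $N$ exponential probability densities. The convolution lies in $[0,1]$. Taking $s=e^{-u}$ gives
$$|U_\mu(s^\gamma)-s^\mu|\le e^{-N/(C_0D)}=e^{-\Delta/C_0}\qquad(0\le s\le1). \tag{4}$$

**Step 2 (the polynomial).** Let $I=[1,\bar B+2]$, assume $D>2\bar B+2$, and define
$$S_0=(U_1-x)^2+(U_\beta-y)^2+N^2\int_I\big[(U_{\mu+1}-xU_\mu)^2+(U_{\mu+\beta}-yU_\mu)^2\big]\,d\mu .$$
Put $S=4^6(\bar B+2)^2S_0$. Its degree and norm are as claimed. By (4), on the curve $S=O(N^2e^{-2\Delta/C_0})$. Since $N\le\Delta^2$, this is at most $e^{-\Delta/C_0}$ for large $D$.

**Step 3 (two shift relations).** Fix $v$ with $x,y\in[0,1]$, and put $g(\mu)=U_\mu(v)$ and $\delta=\sqrt{S_0(v)}$. Expansion in Legendre polynomials shows that $\max_If^2\le N^2\int_If^2$ whenever $\deg f<N$. Hence the four quantities
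$$|g(1)-x|,\quad|g(\beta)-y|,\quad|g(\mu+1)-xg(\mu)|,\quad|g(\mu+\beta)-yg(\mu)|$$
are at most $\delta$ for all $\mu\in I$.

For $\mu\in[1,2)$, write $\mu+\beta=\mu'+r$ with $\mu'\in[1,2)$ and an integer $r\in[1,\bar B+1]$. The map $\mu\mapsto\mu'$ is a bijection of $[1,2)$. Apply the shift by $1$ a total of $r$ times and the shift by $\beta$ once. With $\delta_1=(\bar B+2)\delta$, this gives
$$|yg(\mu)-x^rg(\mu')|\le\delta_1. \tag{5}$$
It remains to show $|y-x^\beta|\le4\delta_1^{1/3}$. We may assume $\delta_1\le1$.

**Step 4 (small $x$).** Suppose $x\le2\delta_1^{1/3}$, and let $H=\sup_{[1,2)}|g|$. By (5), $(y-x)H\le\delta_1$. Shifting $\beta$ down into $[1,2)$ gives $y\le H+\delta_1$. If $y>x$, then
$$(y-x)^2\le(y-x)(H+\delta_1)\le2\delta_1 .$$
In either case $|y-x^\beta|\le\max\{x,y\}\le x+\sqrt{2\delta_1}\le4\delta_1^{1/3}$.

**Step 5 (large $x$).** Suppose $x>2\delta_1^{1/3}$. Put $\phi(\mu)=g(\mu)x^{-\mu}$ and $H'=\sup_{[1,2)}|\phi|$. Then $H'$ is finite and at least $|g(1)|/x\ge1/2$. Dividing (5) by $x^\mu\ge x^2$ gives
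$$|y\phi(\mu)-x^\beta\phi(\mu')|\le\delta_1/x^2 .$$
Because $\mu\mapsto\mu'$ is a bijection, taking suprema gives $|y-x^\beta|H'\le\delta_1/x^2$. So $|y-x^\beta|\le\delta_1^{1/3}$. ∎

We now prove Prop. 1. Every $\lambda\in Q^{-1}\mathbb Z$ with $\lambda\ge D$ is the weight of a monomial in $v_1,\dots,v_J$ of degree $\lfloor\lambda\rfloor$. To construct it, write $Q(\lambda-\lfloor\lambda\rfloor)$ as a sum of at most $D$ elements of $G$, multiply the corresponding variables, and pad with powers of $v_1$.

**Case 1: $\|bQ\beta\|>e^{-b\Delta}$ for all integers $1\le b\le D$.** We first show that
$$\Pi:=\prod_{b=1}^D\|bQ\beta\|\ge(2D)^{-D}e^{-N}\ge e^{-2N}. \tag{6}$$
Call $b\le D$ *close* if $\|bQ\beta\|<1/(2D)$. If no $b$ is close, (6) is immediate. Otherwise let $b_0$ be the least close integer and $b$ any close integer. Let $a_0,a$ be the integers nearest to $b_0Q\beta$ and $bQ\beta$. Then $|ab_0-a_0b|<1$, so $a/b=a_0/b_0$. The latter fraction is reduced, by minimality of $b_0$. Thus $b_0$ divides $b$, and
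$$\|bQ\beta\|=(b/b_0)\|b_0Q\beta\|\ge e^{-b_0\Delta}.$$
There are at most $D/b_0$ close integers, which proves (6).

Use monomials with the $N$ weights
$$D+i/Q+l\beta,\qquad0\le i<\Delta,\quad0\le l<D.$$
These lie in $[D,(\bar B+2)D]$. For each $l$ they form a row of $\Delta$ points with spacing $1/Q$.

Fix a weight in row $l$. In a row $l'\ne l$, the nearest point is at distance at least $\|(l-l')Q\beta\|/Q$, and the $(i+1)$-st nearest is at distance at least $i/(2Q)$. So the product of distances to that row is at least
$$\|(l-l')Q\beta\|\,\frac{(\Delta-1)!}{2^{\Delta-1}Q^\Delta}\ge\|(l-l')Q\beta\|\Big(\frac D{4e}\Big)^\Delta .$$
The other points of row $l$ contribute at least $(D/4e)^\Delta$. The full product is at least $\Pi^2(D/4e)^N$, so (3) holds with $C_0=\max\{4e^5,\bar B+2\}$. Lemma 2 gives (2) with $K=6$.

**Case 2: $\|bQ\beta\|\le\delta:=e^{-b\Delta}$ for some $1\le b\le D$.** Let $\lambda_0\in Q^{-1}\mathbb Z$ be nearest to $b\beta$. Then $b\le\lambda_0\le b(\bar B+1)$. Put
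$$X=x^{\lambda_0},\qquad Y=y^b,\qquad r=\lceil D/b\rceil,$$
so that $D\le rb\le2D$. Since $x^\lambda|\log x|\le1$ for $\lambda\ge1$, we have $|X-x^{b\beta}|\le\delta$. Define
$$F_1=X^r(Y-X)^r,$$
$$F_2=Y^{2r}-\sum_{i<r}\binom{2r}i(Y-X)^iX^{2r-i}=\sum_{i\ge r}\binom{2r}i(Y-X)^iX^{2r-i}.$$
Every positive power $X^a$ in $F_1$, and in the first expression for $F_2$, has $a\ge r$. Its weight $a\lambda_0$ is at least $D$, so it is represented by a monomial in $v_1,\dots,v_J$. Thus
$$S=2^{4r}(F_1^2+F_2^2+\delta^{4r})$$
is a polynomial in $v$ of degree $O(D)$ and norm $e^{O(D)}$.

If $Y\ge X$, then $F_2\ge(Y-X)^{2r}$. If $Y\le X$, then $|F_1|\ge(X-Y)^{2r}$. With $K=4rb\le8D$, it follows that
$$|y-x^\beta|^K\le|y^b-x^{b\beta}|^{4r}\le(|Y-X|+\delta)^{4r}\le S.$$
On the curve $|Y-X|\le\delta$, so $|F_1|\le\delta^r$ and $|F_2|\le4^r\delta^r$. There $S\le768^r\delta^{2r}\le e^{-K\Delta/4}$ once $\Delta\ge7$. ∎

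## S3 Proof of Prop. 2 (audit guarantee)

The factors $e^{O(N)}$ below, including $\xi^{O(D)}$, have implied constants independent of $c_1$. By (1), we can choose $c_1$ so that each is at most $k^{1/100}$.

Since $\Delta\ge\sqrt N$, $\xi$ exceeds every fixed power of $\log k$. Also $J\le Q\le\log k$. The budget is therefore $O(k\xi^{-2}\log^5k)\le k/\xi$.

**Step 1 (concentration).** The Chernoff bound, with $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(w))\ge(\sqrt u-\sqrt w)^2$, shows that
$$|\sqrt{\hat p_i}-\sqrt{p_i}|\le\rho,\qquad|\sqrt{\hat q_i}-\sqrt{q_i}|\le\rho\qquad\text{for all }i,$$
except with probability $4ke^{-\log^2k}$. Condition on such a pilot. If no candidate satisfies (a), then $q$ is not a tolerated retune and $\widehat{\mathcal B}$ is empty, so both claims hold. Assume that some candidate satisfies (a).

For $i\in\mathcal L$ we have $p_i,p_i'\le0.6\theta$. Since $Z_u\ge k^{1-u}$ for $u\ge1$, both $T_up(i)$ and $T_up'(i)$ are at most $\theta\xi^{4(u-1)}$. Moreover $\sqrt{q_i}\le\sqrt{q'_i}+2\rho$. Hence $P_j(i)\le\theta\xi^{4\bar B}$ for all $j\le J+1$.

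For $X\sim\mathrm{Poi}(u)$, we have $\mathbb E(X)_r^2\le u^r(u+r)^r$ (Acharya et al. 2017, Lemma 2). As $C_*D\le n\theta$, each batch estimate has variance at most
$$(2\xi^{4\bar B})^{2C_*D}/k\le k^{-0.99}.$$
There are at most $(J+2)^{C_*D}=e^{O(N)}$ moments. Chebyshev's inequality and the median give $|\hat m_\alpha-m_\alpha|\le k^{-1/3}$ for all of them, with the stated probability.

On this event an honest pair $(p,\beta)$ fits, which proves claim 1. For claim 2, fix any fitting $(p',\beta)$. Then
$$|m_\alpha-m'_\alpha|\le2k^{-1/3}. \tag{7}$$
Put $r_i=p_i^\beta/Z_\beta(p')$. The vector $r$ is a multiple of $T_\beta p$, so $\|q-T_\beta p\|_1\le2\|q-r\|_1$. It suffices to show $\|q-r\|_1=O(1/\xi)$.

**Step 2 (heavy answers).** Outside $\mathcal L$, we have $p_i/p_i'=1+O(1/\xi)$, and so $r_i=(1+O(1/\xi))q_i'$. There are at most $2/\theta$ such answers. By Cauchy–Schwarz,
$$\sum_{i\notin\mathcal L}|q_i-q_i'|\le4\rho\sqrt{2/\theta}=O(1/\xi).$$
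Thus $\sum_{i\notin\mathcal L}|q_i-r_i|=O(1/\xi)$ and $q(\mathcal L)=q'(\mathcal L)+O(1/\xi)$.

**Step 3 (negligible light mass).** Let
$$\zeta(u)=\sum_ip_i'(p_i'/\theta)^{u-1},\qquad\zeta=\zeta(\beta)\ge\xi^{4-4\bar B}.$$
Then $q'(\mathcal L)\le p'(\mathcal L)/\zeta$ and $r(\mathcal L)\le p(\mathcal L)/\zeta$. By (7), $|p(\mathcal L)-p'(\mathcal L)|\le2\xi^4k^{-1/3}$.

If $p'(\mathcal L)\le\zeta/\xi$, then $r(\mathcal L)$ and $q(\mathcal L)$ are both $O(1/\xi)$, and we are done. So assume $p'(\mathcal L)>\zeta/\xi$. This implies
$$\zeta\le\xi,\qquad\frac1k\sum_{i\in\mathcal L}\frac{p_i'}\theta\ge\xi^{-4\bar B-1}. \tag{8}$$

**Step 4 (rescaling).** For $i\in\mathcal L$, put
$$x_i=p_i/\theta,\qquad x_i'=p_i'/\theta,\qquad y_i=\zeta q_i/\theta .$$
Since $\zeta q_i'/\theta=(x_i')^\beta\le0.6$, we get $\sqrt{y_i}\le\sqrt{0.6}+2\xi^{-1/2}\le1$. Define
$$v_i=(x_i^{\gamma_1},\dots,x_i^{\gamma_J},y_i),\qquad W_\alpha=\frac1k\sum_{i\in\mathcal L}v_i^\alpha,\qquad W'_\alpha=\frac1k\sum_{i\in\mathcal L}(x_i')^{\lambda_\alpha}.$$
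Let $\omega_j=Z_{\gamma_j}(p')/Z_{\gamma_j}(p)$ for $j\le J$, and let $\omega_{J+1}=1$. Note that $\omega_1=1$.

Because $1\le\gamma_j\le\beta$, we have $\zeta(\gamma_j)\le1+\zeta\le2\xi$. Multiplying (7) by $\zeta^{\alpha_{J+1}}\prod_{j\le J}\zeta(\gamma_j)^{\alpha_j}$ gives
$$|\omega^\alpha W_\alpha-W'_\alpha|\le k^{-1/4}. \tag{9}$$

**Step 5 (the normalizers agree).** If $Q=1$, then $\omega^\alpha=1$. Suppose $Q\ge2$, so that $1\in G$. For $s\in G$, let $w_s=\log\omega_j$, where $\gamma_j=1+s/Q$. Set $w_Q=0$.

Take $s\in G\cup\{Q\}$ with $s\ge2$. Representing $s-1$ in the basis and adding $1$ gives
$$s=s_1+\dots+s_m,\qquad s_i\in G\setminus\{0\},\quad2\le m\le D+1.$$
This yields two monomials in $v_1,\dots,v_J$ of the same weight $m+s/Q$. The first is the product of the variables for $s_1,\dots,s_m$. The second is the variable for $s$ times $v_1^{m-1}$, or $v_1^{m+1}$ if $s=Q$.

They have the same $W_\alpha$ and the same $W'_\alpha$. By Jensen's inequality and (8),
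$$W'_\alpha\ge\xi^{-(4\bar B+1)(D+2)}\ge k^{-1/100}.$$
Applying (9) to both monomials gives
$$\Big|w_s-\sum_iw_{s_i}\Big|\le\tau:=k^{-0.23}.$$
Induction on $s$ now gives $|w_s-sw_1|\le(s-1)\tau$. Taking $s=Q$ shows $|w_1|\le\tau$, and hence $|w_s|\le2Q\tau$ for all $s\in G$. So $\omega^\alpha=1+O(QD\tau)$. Since $W_\alpha\le1$, (9) becomes
$$|W_\alpha-W'_\alpha|\le k^{-1/5}.$$

**Step 6 (the certificate).** Take $S$ and $K$ from Prop. 1 for this $\beta$. Comparing the averages of $S$ over the points $v_i$ and $(x_i')^\gamma$ gives
$$\frac1k\sum_{i\in\mathcal L}|y_i-x_i^\beta|^K\le\frac1k\sum_{i\in\mathcal L}S(v_i)\le e^{-c_*K\Delta}+e^{C_*N}k^{-1/5}\le2e^{-c_*K\Delta}.$$
The last inequality uses $K\Delta\le C_*N$. By Jensen's inequality,
$$\sum_{i\in\mathcal L}|q_i-r_i|=\frac{\xi^4}\zeta\cdot\frac1k\sum_{i\in\mathcal L}|y_i-x_i^\beta|\le2\xi^{4\bar B}e^{-c_*\Delta}=\frac2\xi .\qquad∎$$

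## S4 Proof of Prop. 3 (forgery)

We return to the original units, with $\gamma=(\beta_1,\dots,\beta_J,\beta)$.

**Lemma 3 (Sums of coefficients).** Let $\Sigma\subset\{0\}\cup[1/2,\infty)$ be finite. Suppose it is covered by $R$ arithmetic progressions of step at least $1/2$, and that $\sum_{\lambda\in\Sigma\setminus\{0\}}1/\lambda\le4R$. Let $A\ge1$, and let $\Sigma'\subset\Sigma\cap[1,\infty)$ satisfy
$$|\lambda-\lambda'|\ge e^{-A\lambda}\qquad(\lambda\in\Sigma',\ \lambda'\in\Sigma\setminus\Sigma').$$
Then for $M\ge1$ and $f(s)=\sum_{\lambda\in\Sigma}c_\lambda s^\lambda$,
$$\Big|\sum_{\lambda\in\Sigma'}c_\lambda\Big|\le\max_{[0,M]}|f|\cdot\sum_{\lambda\in\Sigma'}e^{C_2AR\lambda}M^{-\lambda+e^{-A}},$$
where $C_2$ is an absolute constant.

No separation is required inside $\Sigma'$. This is what lets us handle arbitrary ladders.

*Proof.* Normalize so that $\max_{[0,M]}|f|=1$. Put
$$F(z)=\sum_{\lambda\in\Sigma}\frac{c_\lambda M^\lambda}{\lambda-z},\qquad\mathsf b(z)=\prod_{\lambda\in\Sigma}\frac{z-\lambda}{z+\lambda+2}.$$
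On $\Re z=-1$, we have $F(z)=\int_0^1f(Mu)u^{-z-1}\,du$, so $|F|\le1$, and also $|\mathsf b|=1$. The product $F\mathsf b$ is analytic on $\Re z\ge-1$ and vanishes at infinity. By the maximum principle, $|F\mathsf b|\le1$ there.

Let $\Omega$ be the union of the discs $|z-\lambda|<\frac12e^{-A\lambda}$ over $\lambda\in\Sigma'$. Its closure contains no point of $\Sigma\setminus\Sigma'$. By the residue theorem,
$$\sum_{\lambda\in\Sigma'}c_\lambda=-\frac1{2\pi i}\oint_{\partial\Omega}F(z)M^{-z}\,dz. \tag{10}$$
Let $z\in\partial\Omega$ lie on the circle about $\lambda$. Since $|z+\lambda'+2|\le|z-\lambda'|+2\Re z+2$,
$$\log\frac1{|\mathsf b(z)|}\le\sum_{\lambda'\in\Sigma}\log\Big(1+\frac{5\lambda}{|z-\lambda'|}\Big).$$

Points $\lambda'>2\lambda$ have $|z-\lambda'|\ge\lambda'/4$. Together they contribute at most $80R\lambda$.

Points $\lambda'\le2\lambda$ have $|z-\lambda'|\ge\frac12e^{-2A\lambda}$. For $\lambda'\notin\Sigma'$ this follows from the separation, and for $\lambda'\in\Sigma'$ it follows from $z\notin\Omega$. In one progression, the nearest such point therefore contributes $O(A\lambda)$. The $(i+1)$-st nearest is at distance at least $i/4$, so the others contribute at most
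$$\sum_{1\le i\le4\lambda}\log(1+20\lambda/i)=O(\lambda).$$

Hence $|F(z)|\le e^{C_2AR\lambda}$. Substituting into (10) proves the lemma. ∎

**Lemma 4 (Moment matching).** Let $\pi_0,\pi_1$ be probability measures on $[0,M^B]^{J+1}$ with equal moments of degree at most $D$, where $M\ge1$ and $D=o(\log k)$. Suppose every coordinate has mean at least a constant $c_0>0$, and that
$$t:=\frac{k^{-1/D}}{2(J+1)M^B}\ge k^{-1/4}.$$
Draw $k$ independent rows from one of the two measures, and normalize each column to a probability law. Given $c_0tk/2$ samples from each column, no procedure distinguishes $\pi_0$ from $\pi_1$ with advantage more than $o(1)$.

*Proof.* Give a row $v$ independent counts $\mathrm{Poi}(tv_j)$. The probability of a count vector $\alpha$ is $e^{-t|v|}(tv)^\alpha/\alpha!$, where $|v|=\sum_jv_j$. Expand the exponential and integrate against $\pi_0-\pi_1$. The terms of degree at most $D$ cancel. Summed over $\alpha$, the absolute values of the terms of degree $r$ equal $(2t|v|)^r/r!$. So one row has total variation at most
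$$(2(J+1)tM^B)^{D+1}, \tag{11}$$
and all $k$ rows together have at most $k^{-1/D}=o(1)$.

The entries are at most $k^{1/4}$. By Hoeffding's inequality, all column sums are within $o(k)$ of their means, except with probability $e^{-k^{\Omega(1)}}$. Each column then has at least $c_0tk/2$ counts, again with that exceptional probability. Given the rows and the column totals, these counts in random order are independent samples from the normalized columns. So the procedure can be simulated from the counts. ∎

We now prove Prop. 3. If $D_J$ is below a constant, the claimed bound is at most $1$ for a suitable $C$. So assume $D_J$ is large, and put
$$D=\lfloor(D_J-1)/2\rfloor,\qquad R=\binom{D+J}J,\qquad\eta=1/300.$$

**Step 1 (choosing $\beta$).** We want
$$|\lambda_\alpha-\lambda_{\alpha'}|\ge e^{-A\lambda_\alpha}\quad\text{whenever }\alpha_{J+1}\ge2\text{ and }\alpha'_{J+1}\ne\alpha_{J+1}. \tag{12}$$
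Suppose a pair violates (12), and let $h=\alpha-\alpha'$. Then $\|h\|_1\le2\lambda_\alpha+2(\lambda_\alpha+1)\le5\lambda_\alpha$. So $|\langle h,\gamma\rangle|<e^{-A\|h\|_1/5}$, with $h_{J+1}\ne0$. The set of $\beta$ for which such an $h$ exists has measure at most
$$2\sum_{h\ne0}e^{-A\|h\|_1/5}=2\Big[\Big(1+\frac2{e^{A/5}-1}\Big)^{J+1}-1\Big].$$
This is below $B-1$ for some $A\ge1$ with $A=O(\log(J+2))$. Fix $\beta\in[1,B]$ satisfying (12).

**Step 2 (a small correction).** Let $\Sigma=\{\lambda_\alpha:|\alpha|\le D\}$. It is covered by $R$ progressions of step $\beta_1$, it has at most $R^2$ elements, and
$$\sum_{\lambda\in\Sigma\setminus\{0\}}\frac1\lambda\le\sum_{r=1}^D\frac2r\binom{r+J}J\le4\sum_{r=1}^D\binom{r+J-1}{J-1}\le4R.$$
For $j\ge2$, let $\Sigma_j\subset\Sigma$ consist of the weights with $\alpha_{J+1}=j$. By (12), Lemma 3 applies to each $\Sigma_j$. Define
$$\Phi(f)=\sum_{j\ge2}(\eta^{1-j}-1)\sum_{\lambda\in\Sigma_j}c_\lambda .$$
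For $\lambda\in\Sigma_j$ we have $j\le\lambda$ and $\lambda\ge2\beta\ge2$. Hence $\lambda-\beta-1/2\ge\lambda/4$, and
$$|\Phi(f)|\le M^{-\beta}\max_{[0,M]}|f|\sum_{j\ge2}\sum_{\lambda\in\Sigma_j}\big(\eta^{-1}e^{C_2AR}M^{-1/4}\big)^\lambda\le\frac\eta2M^{-\beta}\max_{[0,M]}|f|$$
for a suitable $M=e^{O(AR)}$ with $M\ge1/\eta$.

By the Hahn–Banach and Riesz theorems, a signed measure $\nu$ on $[0,M]$ represents $\Phi$ with the same norm bound. It satisfies $\int(1+s^\beta)\,d|\nu|\le\eta$ and, for $|\alpha|\le D$,
$$\int s^{\lambda_\alpha}\,d\nu=\begin{cases}0,&\alpha_{J+1}\le1,\\ \eta^{1-\alpha_{J+1}}-1,&\alpha_{J+1}\ge2.\end{cases}$$

**Step 3 (the two priors).** Move the positive and negative parts $\nu_\pm$ onto the curve. Let
$$\pi_0\propto\delta_{(1,\dots,1,1)}+\nu_+,\qquad\pi_1\propto(1-\eta)\delta_{(1,\dots,1,0)}+\eta\,\delta_{(1,\dots,1,1/\eta)}+\nu_- .$$
The two right-hand sides have the same moments up to degree $D$, including the same total mass. After normalization, every coordinate has mean at least $1/2$.

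Under either prior, row $i$ begins with $(s_i^{\beta_1},\dots,s_i^{\beta_J})$ for some $s_i\ge0$. So the first $J$ normalized columns are the enrolled laws of $p\propto(s_i)$. Under $\pi_0$, the last column is exactly $T_\beta p$.

Under $\pi_1$, let $E$ be the set of rows drawn from the atom with last coordinate $1/\eta$. By Hoeffding's inequality, which applies because Step 4 gives $M^B\le k^{1/4}$, the following hold except with probability $e^{-k^{\Omega(1)}}$:

- $q(E)\ge1/(1+\eta)-o(1)$;
- $E$ is at most an $\eta+o(1)$ fraction of the rows with $s_i=1$.

The second fact gives $T_{\beta'}p(E)\le\eta+o(1)$ for every $\beta'>0$. So $q$ is at distance at least $1-2\eta-o(1)>0.99$ from every retune.

**Step 4 (the budget).** Let $\mathsf N(d)=\binom{d+J+1}d$. We have $DR\le(J+1)\mathsf N(D)$ and
$$\frac{\mathsf N(2D)}{\mathsf N(D)}\ge\Big(1+\frac{J+1}{2D}\Big)^D\ge\frac{(J+1)^2}{16}.$$
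Since $2D<D_J$, we also have $\mathsf N(2D)<\log k$. Therefore $DAR=O(\log k)$ and $J+1\le\log k$.

It follows that $M\le k^{O(1/D)}$ and $t\ge k^{-O(1/D)}$. As $D$ is large, $t\ge k^{-1/4}$. A valid audit distinguishes the priors with advantage $1/3-o(1)$. By Lemma 4, its budget exceeds $tk/4\ge k^{1-C/D_J}$. ∎

## S5 Proof of Thm. 1 and Cor. 1 (budget law)

**Theorem 1.** By (1), $\Delta=N/D=\Omega(\log k/D_J)$, so $\xi\ge k^{\Omega(1/D_J)}$. Prop. 2 gives the upper bound on the stated range of $\epsilon$. Prop. 3 gives the lower bound, since a shorter ladder can be padded with repeated temperatures. ∎

**Corollary 1, lower bound.** Make the first $L-1$ tokens uniform under both $p$ and $q$. Tempering leaves them uniform. For each prefix of length $L-1$, independently generate the last-token laws from $k$ rows of the same prior of S4.

Use $t=k^{-L/D}/(2(J+1)M^B)$. We may assume $D_J$ is large in terms of $B$ and $L$, so that $t\ge k^{-1/4}$. By (11), the tables of $k^L$ rows under the two priors have total variation $o(1)$.

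The concentration statements in S4 hold at all prefixes simultaneously, with probability $1-o(1)$. So under $\pi_1$ the response law is $0.99$-far from every retune, and every prefix has at least $tk/4$ counts in each column. An audit with budget $tk^L/8$ sees each prefix at most $tk/4$ times per stream, with probability $1-o(1)$. It can therefore be simulated from the table, and it fails.

**Corollary 1, upper bound.** Draw $\lceil2k^L\xi^{-1/2}\rceil$ responses from each stream. Run the single-token audit at every prefix of length below $L$ that occurs at least $k/\xi$ times in all streams. Pass if the resulting sets $\widehat{\mathcal B}$ have a common point.

We may regard the next tokens at each prefix as drawn in advance. The conclusions of Prop. 2 then hold at all prefixes, with probability $1-o(1)$. In particular, an honest endpoint passes.

Conversely, let $\beta$ be a common point. For $u\le\beta$ and any next-token law $p_0$, concavity gives
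$$T_up_0(i)\ge T_\beta p_0(i)^{u/\beta}\,k^{u/\beta-1}.$$
Multiplying along a prefix $w$ gives $P_j(w)\ge\min\{T_\beta p(w),k^{-|w|}\}$ for each enrolled law. By the Chernoff bound, with probability $1-o(1)$, every prefix that has probability at least $\xi^{-1/2}k^{1-L}$ in all streams is tested. This includes every prefix with
$$\min\{q(w),T_\beta p(w)\}\ge\xi^{-1/2}k^{1-L}.$$
Coupling the two laws token by token gives
$$\mathrm{TV}(q,T_\beta p)\le\sum_{|w|<L}\min\{q(w),T_\beta p(w)\}\,\mathrm{TV}\big(q(\cdot\mid w),T_\beta p(\cdot\mid w)\big).$$
Tested prefixes contribute $O(L/\xi)$, and the others contribute at most $2\xi^{-1/2}$. The budget is $O(k^L\xi^{-1/2}\log k)$. Reducing $c$ gives the claim. ∎

## S6 Proof of Thm. 2 (untuned ladders)

Order the ladder so that $\beta_1$ is smallest. For the upper bounds, use working units $\gamma_j=\beta_j/\beta_1\in[1,2]$. The tolerated range then lies in $[\max_{j\le J}\gamma_j,\bar B]$.

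**Part (a).** For the upper bound, use only the hottest stream and apply Prop. 2 with $Q=1$ and $D=\lfloor\sqrt{c_1\log k}\rfloor$.

For the lower bound, let $g$ be a common denominator of the $\beta_j$. All weights in S4 have the form $i/g+j\beta$ with $j\le D$. They lie in $g(D+1)$ progressions of step $1$, and $O(u^2)$ of them are at most $u$, for $u\ge1$. So Lemma 3 applies with $R=O(D)$. Steps 1–3 of S4 then give $M=e^{O(D)}$. Apply Lemma 4 with $D=\lceil\sqrt{\log k}\rceil$.

**Part (b), genericity.** By the Borel–Cantelli lemma, almost every ladder has a constant $c>0$ with
$$\Big|\sum_jh_j\beta_j\Big|\ge c\|h\|_1^{-J}\qquad(h\in\mathbb Z^J\setminus\{0\}). \tag{13}$$
Fix such a ladder.

**Part (b), upper bound.** Take $D=\lfloor(c_1\log k)^{1/J}\rfloor$, $\Delta=D^{J-1}$ and $N=D^J$. Use the $N$ monomials
$$v_1^D\prod_{j\le J}v_j^{\alpha_j},\qquad0\le\alpha_j<D.$$
Their weights lie in $[D,(2J+1)D]$ and form $\Delta$ rows of $D$ points with spacing $1$. By (13) and the row estimate in S2, each row contributes at least $\Omega(D^{-J})(D/4e)^D$ to the product in (3). So Lemma 2 applies for every $\beta$, with a constant $C_0$.

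Run the audit of Section 4 with these parameters, taking $K=6$ and $C_*,c_*$ from Lemma 2. Steps 1–4 of S3 are unchanged. Step 5 is unnecessary, because Lemma 2 places no restriction on the coordinates $v_2,\dots,v_J$. By (9), Step 6 applies directly to the points $(x_i,\omega_2x_i^{\gamma_2},\dots,\omega_Jx_i^{\gamma_J},y_i)$. The budget is $ke^{-\Omega(\Delta)}$.

**Part (b), lower bound.** In the original units, choose positive rationals $r,r'$ with $\beta=r\beta_2-r'\beta_1\in[1,B]$. Let $\Sigma=\{\lambda_\alpha:|\alpha|\le D\}$.

A weight $\lambda$ is a combination of $\beta_1,\dots,\beta_J$ whose coefficients are rationals of fixed denominator and size $O(\lambda)$. So $O(u^J)$ weights are at most $u$, for $u\ge1$, and $\Sigma$ satisfies the hypotheses of Lemma 3 with $R=O(D^{J-1})$. By (13), there is a constant $A$ such that each weight $\lambda>\beta$ is at distance at least $e^{-A\lambda}$ from all other weights and satisfies $\lambda-\beta\ge2e^{-A}\lambda$.

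Suppose $f=\sum_{\lambda\in\Sigma}c_\lambda s^\lambda$ satisfies $|f(s)|\le1+s^\beta$ on $[0,M]$. Lemma 3, applied to singletons, gives
$$|c_\lambda|\le2\big(e^{C_2AR}M^{-e^{-A}}\big)^\lambda\qquad(\lambda>\beta).$$
For a suitable $M=e^{O(R)}$, these bounds sum to at most $1$. The remaining part of $f$ is then bounded by $3$ on $[0,1]$. It involves a fixed finite set of exponents, so its coefficients are $O(1)$.

Hence the functional $f\mapsto\sum_{j\ge0}c_{j\beta}$ is bounded by a constant on such $f$. It is therefore represented by a signed measure $\nu$ on $[0,M]$ with $\int(1+s^\beta)\,d|\nu|=O(1)$.

If $\lambda_\alpha=j\beta$, rational independence gives
$$\alpha_1=r'(\alpha_{J+1}-j),\qquad\alpha_2=r(j-\alpha_{J+1}),\qquad\alpha_3=\dots=\alpha_J=0.$$
Since $\alpha_1,\alpha_2\ge0$, this forces $\alpha=(0,\dots,0,j)$. So $\nu$, moved onto the curve, has the same moments up to degree $D$ as the point $(0,\dots,0,1)$. Put
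$$\pi_0\propto\delta_{(1,\dots,1)}+\nu_+,\qquad\pi_1\propto\delta_{(1,\dots,1)}+\delta_{(0,\dots,0,1)}+\nu_- .$$
These have equal moments up to degree $D$, and their coordinate means are bounded below by a constant.

Take $D=\lceil(\log k)^{1/J}\rceil$. Under $\pi_0$, the suspect is $T_\beta p$. Under $\pi_1$, with probability $1-o(1)$, the suspect puts at least a constant mass $\epsilon_0$ on answers with $p_i=0$, so it is $\epsilon_0$-far from every retune. Lemma 4 gives the lower bound $k\exp(-O((\log k)^{(J-1)/J}))$. ∎
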